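\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\title{Smoothed Regression with Unknown Matching\\ in Near-Linear Time and Polylogarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression with unknown matching asks for a unit vector $x\in\R^d$ and a permutation $\pi$ of the labels that minimize $\norm{Ax-b_\pi}_p$, where $A\in\R^{n\times d}$ and $b\in\R^n$. Known approximation algorithms take $n^{O(d)}$ time and store the whole input. Jubran, Cohn and Feldman asked for near-linear time and streaming algorithms.

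We give both when each row of $A$ is an arbitrary point of the unit ball plus Gaussian noise of scale $\sigma$. The labels may be chosen by an adversary who sees the noise. For constant $d$ and $p\in[1,2]$, our algorithm computes a $(1+\eps)$-approximation, up to an additive $n^{-\omega(1)}$, from $R=(\log n/(\sigma\eps))^{O(d)}$ halfspace counts. It therefore runs in $O(nR)$ time, or in $R$ bits of memory and polylogarithmically many passes. For least squares, the offline version has no additive error.

The noise is needed for streaming, and so is the form of the dependence on $\sigma$. Up to logarithmic factors, every constant factor approximation with polylogarithmically many passes uses $\min\{\sigma^{-(d-1)},n^{1-2/(d+1)}\}$ bits.
\end{abstract}

\section{Introduction}\label{sec:intro}
The input to linear regression is a matrix $A=(a_1\mid\cdots\mid a_n)^T\in\R^{n\times d}$ and a vector of labels $b\in\R^n$. When rows and labels come from separate sensors or databases, we may not know which label belongs to which row. The matching then becomes a variable, and the goal is to approximate
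\begin{equation}\label{eq:main}
\OPT=\min_{x\in\sphere}\ \min_{\pi}\ \norm{Ax-b_\pi}_p ,
\end{equation}
where $\sphere$ is the unit sphere and $b_\pi=(b_{\pi(1)},\dots,b_{\pi(n)})^T$ for a permutation $\pi$. The problem is also called shuffled regression, with or without the constraint on $x$.

For $p\ge1$ and a fixed $x$, it is optimal to match in sorted order. Let $q(x)\in\R^n$ list the entries of $Ax$ in non-decreasing order, and index the labels so that $b_1\le\dots\le b_n$. This is only notation, and the input may arrive in any order. Then~\eqref{eq:main} asks to minimize
\[
\cost(x)=\norm{q(x)-b}_p .
\]

Jubran, Cohn and Feldman~\cite{JCF} approximate~\eqref{eq:main} within a factor of $4^{d-1}$ in $n^{O(d)}$ time. When the matching is given, coresets let them reach near-linear time and handle streams. Their last open problem asks for the same when the matching is unknown.

The difficulty is already visible when rows and labels are standard Gaussian. All projections of the rows then have the same distribution, and a good direction differs from a bad one only through fluctuations of relative size about $n^{-1/2}$. A small sample of the rows loses these fluctuations. A grid on the sphere with this resolution has $n^{(d-1)/2}$ points.

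We solve the open problem in the smoothed model of Spielman and Teng~\cite{ST}, in which an adversary chooses the rows and each row is then slightly perturbed. We also prove that its streaming part has a negative answer without the perturbation.

\section{Related Work}\label{sec:related}
Shuffled least squares is NP-hard when $d$ is part of the input~\cite{PWC}. Hsu, Shi and Sun~\cite{HSS} gave a $(1+\eps)$-approximation for the unconstrained case $p=2$ in $(n/\eps)^{O(d)}$ time. Like~\cite{JCF}, they enumerate the labels of $O(d)$ rows. Lufkin, Wu and Xu~\cite{LWX} found sharp recovery thresholds for Gaussian rows, and list the $n^{O(d)}$ cost of approximating their estimator among the remaining problems.

Faster methods assume that the labels follow a linear model. Without noise, lattice reduction recovers the coefficients for Gaussian rows~\cite{HSS}. Matching a few moments of $Ax$ and $b$ was proposed in~\cite{APZ} and analyzed for generic $A$ in~\cite{Tsa}. Closest to our work, Gong, Wu and Xu~\cite{GWX} estimate the coefficients consistently in $n^{1+o(1)}$ time, for standard Gaussian rows and independent Gaussian label noise of small variance. These methods do not guarantee a multiplicative approximation of~\eqref{eq:main}. We know of no earlier near-linear time or small memory algorithm that does so for arbitrary labels, even for standard Gaussian rows.

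\paragraph{Borrowed ideas.} Square-root fluctuations and small-ball estimates for empirical distribution functions are used for matching problems in~\cite{DMWX,GWX}. Our outer loop is the descent through finer and finer nets of Krauthgamer and Lee~\cite{KL}. Estimating differences of costs, rather than costs, comes from active regression~\cite{CD,MMWY}, and selecting by a tournament of imprecise comparisons appears in~\cite{AFHN}. Our lower bound perturbs a Gaussian in ways that are visible only from special directions, as in~\cite{DKS,BRST}.

\section{Paper Overview}
Section~\ref{sec:contrib} states the results and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:map} describes the geometry of the map $q$, and Section~\ref{sec:alg} turns it into an algorithm. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conc} lists open problems. The longer proofs are in the appendix.

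\section{Our Contribution}\label{sec:contrib}
Call $A$ \emph{$\sigma$-smoothed} if $a_i=\bar a_i+\sigma g_i$, where the $\bar a_i$ are arbitrary vectors of length at most $1$ and the $g_i$ are independent standard Gaussian vectors. The algorithm knows $\sigma$ but not the $\bar a_i$. Standard Gaussian rows are the case $\bar a_i=0$, $\sigma=1$. A \emph{counting query} asks for the number of rows with $a_i^Tx\le t$, or for the number of labels with $b_i\le t$.

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and $p\in[1,2]$. Let $\sigma\in[n^{-1/2},1]$, $\eps\in[1/n,1]$ and $\zeta=n^{-\ln n}$. With probability $1-n^{-\omega(1)}$, a $\sigma$-smoothed matrix $A$ has the following property. For every $b\in[-1/\zeta,1/\zeta]^n$, Algorithm~\ref{alg:main} returns, with probability $1-n^{-\omega(1)}$, a unit vector $\hat x$ such that
\[
\cost(\hat x)\le(1+\eps)\,\OPT+\zeta .
\]
It asks $R=\left(\frac{\log n}{\sigma\eps}\right)^{O(d)}$ counting queries in $O(\log^5n)$ rounds, and performs $R$ further arithmetic operations.
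\end{theorem}

\paragraph{Near-linear time.} A query takes $O(n)$ time, and one sort gives the matching for $\hat x$. The time is thus $n\log^{O(d)}n$ for constant $\sigma$ and $\eps$, and $n^{1+o(1)}$ whenever $\sigma,\eps\ge n^{-o(1)}$.

\paragraph{Streaming and distributed data.} A round of queries is one pass with one counter per query. Counts can be added across machines and decreased when an item is deleted.

\paragraph{Lower bound.} Theorem~\ref{thm:lower} shows, unconditionally, that the memory needed with polylogarithmically many passes is $\sigma^{-\Theta(d)}$, up to logarithmic factors, for constant $\eps$ and $\sigma\ge n^{-1/(d+1)}$. For worst-case rows, the exponent of $n$ in the memory tends to $1$ as $d$ grows. Table~\ref{tab} summarizes the results.

\begin{table}[h]\centering\small
\begin{tabular}{|l|c|c|c|c|}\hline
Result & Rows & Factor & Time & Memory\\\hline
\cite{JCF} & arbitrary & $4^{d-1}$ & $n^{O(d)}$ & whole input\\
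\cite{HSS} ($p=2$, unconstrained) & arbitrary & $1+\eps$ & $(n/\eps)^{O(d)}$ & whole input\\
Theorem~\ref{thm:main} & smoothed & $1+\eps$ & $n(\sigma\eps)^{-O(d)}$ & $(\sigma\eps)^{-O(d)}$\\
Theorem~\ref{thm:lower} ($\sigma\ge n^{-1/(d+1)}$) & smoothed & $O(1)$ & any & $\ge\sigma^{-(d-1)}$\\
Theorem~\ref{thm:lower} & arbitrary & $O(1)$ & any & $\ge n^{1-2/(d+1)}$\\\hline
\end{tabular}
\caption{Regression with unknown matching. Factors of $\log^{O(d)}n$ and the additive term $\zeta$ are omitted. The streaming bounds allow polylogarithmically many passes.}\label{tab}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.} We write $\norm{\cdot}$ for the Euclidean norm and assume that $n$ is large in terms of $d$. The letters $c,C$ denote positive constants that may depend on $d$. Put
\[
L=\lceil\ln^3n\rceil,\qquad K=L/\sigma,\qquad h=K^{-6},\qquad \Omega=\{x:\tfrac12\le\norm x\le3\}.
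\]
We write $u\lesssim v$ if $u\le K^{O(1)}v$ with an absolute exponent. An event holds \emph{with high probability} if it fails with probability at most $e^{-cL}$. This is preserved by union bounds over $\zeta^{-C}$ events. The feasible set $X$ is $\sphere$, but all proofs for the algorithm also apply to the shell $X=\{x:1\le\norm x\le2\}$.

Let $N(x,t)=|\{i:a_i^Tx\le t\}|$. Fluctuations at distance $r$ will be measured by
\[
\omega_m(r)=\min\{r,\sqrt{r/m}\},\qquad E(r)=n^{1/p}\omega_n(r).
\]
Since $p\le2$, for all $m\le n$ and $\lambda\ge1$ we have
\begin{equation}\label{eq:E}
m^{1/p}\omega_m(r)\le E(r),\qquad E(\lambda r)\ge\sqrt\lambda\,E(r).
\end{equation}
Also, $\omega_m(r)\ge r/\sqrt m$ for $r\le1$.

\paragraph{Precision.} Binary search finds $q_k(x)$ or $b_k$ to within $e^{-L}$ with $O(L)$ counting queries, whose coefficients can be rounded to $O(L)$ bits. Our computations amplify these errors by at most $\zeta^{-C}$, and all our tolerances are at least $\zeta^C$. We therefore treat these values as exact. The state of the algorithm is determined by its random bits and by the integer answers to its queries, so the memory kept between stream items is $R$ \emph{bits}.

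\begin{definition}[Blocks]\label{def:blocks}
An interval of ranks $B\subseteq\{1,\dots,n\}$ is \emph{short for $x$} if the values $q_k(x)$, $k\in B$, lie in an interval of length $h$. The \emph{blocks of $z$} are obtained by cutting $\R$ into intervals of length $h/2$, and grouping the ranks $k$ by the interval that contains $q_k(z)$. Let $S_B=B$ if $|B|<L^3$. Otherwise, let $S_B$ consist of $L^3$ ranks spread as evenly as possible over $B$.
\end{definition}

\begin{observation}\label{obs:poly}
Every univariate polynomial $P$ of degree at most $L$ satisfies
\[
\max_B|P|\le2\max_{S_B}|P|\qquad\text{and}\qquad |B|^{1/p}\max_B|P|\le2L^3\Big(\sum_{k\in B}|P(k)|^p\Big)^{1/p}.
\]
\end{observation}
\begin{proof}
Both claims are trivial if $|B|<L^3$. Otherwise, let $M$ be the maximum of $|P|$ on the real interval spanned by $B$. Markov's inequality for polynomials gives $|P'|\le2L^2M/(|B|-1)$ there. So $|P|\ge M/2$ on a subinterval of length $(|B|-1)/(4L^2)$. It contains a point of $S_B$ and at least $|B|/L^3$ integers.
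\end{proof}

We use two more standard facts. First, interpolation on a cube at the $(L+1)^d$ tensor Chebyshev nodes reproduces polynomials of degree at most $L$, and has norm $O(\log L)^d\le L$ as an operator in the maximum norm~\cite{Riv}. Second, given $s$ polynomials of degree at most $D$ in $d$ variables, one can compute a point for every realizable vector of their signs with $s^{d+1}D^{O(d)}$ arithmetic operations~\cite{BPR}.

\section{The Sorted Projection Map}\label{sec:map}
Problem~\eqref{eq:main} asks for the point of the surface $q(X)\subseteq\R^n$ that is nearest to $b$. We show that, up to powers of $K$, the map $q$ is within $E(r)$ of a low-degree polynomial on every small ball of radius $r$, and that it sends points at distance $r$ at least $E(r)$ apart. The algorithm depends on these two rates being equal. Nothing in this section involves $b$, which is why the labels may be adversarial.

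For $W\subseteq\R^d$, let $\#W$ be the number of rows in $W$, and let $\mu(W)=\mathbb E\,\#W$. A \emph{wedge} is a set $\{a:a^Tx\le t,\ a^Tx'>t'\}$ with $x,x'\in\Omega$. Slabs are the case $x=x'$.

\begin{lemma}\label{lem:conc}
With high probability, $\norm{a_i}\le L/3$ for every $i$, no hyperplane contains more than $d$ rows, and every wedge satisfies
\[
|\#W-\mu(W)|\le C\big(\sqrt{L\mu(W)}+L\big).
\]
\end{lemma}

In particular, each $q_k$ is $L$-Lipschitz and is bounded by $L$ on $\Omega$. So a point $z\in\Omega$ has at most $K^8$ blocks, and they are found in one round of queries. They are short for every $x$ with $\norm{x-z}\le h/(4L)$.

The next lemma says that on a short interval of ranks, $q_k(x)$ is close to a polynomial in both $x$ and $k$.

\begin{lemma}[Polynomial structure]\label{lem:poly}
Assume the event of Lemma~\ref{lem:conc}. Let $B$ be short for $z\in\Omega$, and let $m=|B|$. There is a polynomial $P(x,k)$ of degree at most $L$ such that, for all $k\in B$ and all $x\in\Omega$ with $r=\norm{x-z}\le h$,
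\begin{align}
|q_k(z)-P(z,k)|&\lesssim m^{-1/2},\label{eq:pa}\\
\big|q_k(x)-q_k(z)-\big(P(x,k)-P(z,k)\big)\big|&\lesssim\omega_m(r).\label{eq:pb}
\end{align}
\end{lemma}

Two directions may have exactly the same expected projection. The following lemma shows that the noise separates them anyway.

\begin{lemma}[Separation]\label{lem:sep}
With high probability, all $x,x'\in\Omega$ satisfy
\[
E(\norm{x-x'})\lesssim\norm{q(x)-q(x')}_p+\zeta^2 .
\]
\end{lemma}

From now on we assume the events of Lemmas~\ref{lem:conc} and~\ref{lem:sep}. They imply that the difference of two sorted projections cannot concentrate on a few ranks of a large block.

\begin{corollary}[Flatness]\label{cor:flat}
If $B$ is short for both $x,x'\in\Omega$, then
\[
|B|^{1/p}\max_{k\in B}|q_k(x)-q_k(x')|\lesssim\norm{q(x)-q(x')}_p+\zeta^2 .
\]
\end{corollary}

The four statements are proved in Appendix~\ref{app:map}. Fix a power $\Lambda$ of $K$ that bounds all the factors hidden in them.

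\section{Regression with Unknown Matching}\label{sec:alg}
\subsection{Computing candidates}
\paragraph{Overview of Algorithm~\ref{alg:cand}.} The algorithm computes an $\eps\Delta$-net for the part of $q(X)$ within distance $\Delta$ of $q(x_0)$. Separation confines the relevant vectors to a ball around $x_0$. A small number of cubes cover this ball, and on each of them $q$ is a polynomial up to an error far below $\eps\Delta$. The polynomial may still vary by much more than $\Delta$ on a cube. We therefore learn a few of its coordinates by interpolation, and cut the cube along their level sets. Below, $C_0$ is a sufficiently large absolute constant.

\begin{algorithm}[h]
\caption{\textsc{Candidates}$(x_0,\Delta,\eps)$}\label{alg:cand}
Set $\gamma\gets\eps K^{-C_0}$, \ $\rho\gets\min\{4,E^{-1}(2\Lambda\Delta)\}$, \ $r\gets\min\{h/(4L),E^{-1}(\gamma\Delta)\}$, \ $Y\gets\emptyset$\;
Cover the ball of radius $\rho$ around $x_0$ by grid cubes of diameter $r$\;
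\For{every such cube $U$ that meets $X$}{
Let $\mathcal B$ be the common refinement of the blocks of $x_0$ and of the center $z$ of $U$\;
\For{every $B\in\mathcal B$ and $k\in S_B$}{
Compute the Chebyshev interpolant $\tilde q_k$ of $q_k$ on $U$\;
Form the polynomials $|B|^{1/p}\big(\tilde q_k(\cdot)-q_k(x_0)\big)-j\gamma\Delta$ for all integers $|j|\le4\Lambda/\gamma$\;}
Add to $Y$ one point of $U\cap X$ for every sign vector of these polynomials on $U\cap X$\;}
\Return $Y$\;
\end{algorithm}

\begin{lemma}\label{lem:cand}
Let $x_0\in X$, $\Delta\ge\zeta^2$ and $\eps\in[n^{-2},1]$. Algorithm~\ref{alg:cand} uses $(K/\eps)^{O(d)}$ queries and operations in $O(L)$ rounds. For every $x\in X$ with $\norm{q(x)-q(x_0)}_p\le\Delta$, its output contains a point $y$ with $\norm{q(x)-q(y)}_p\le\eps\Delta$.
\end{lemma}

\subsection{Selecting a candidate}
Sampling ranks cannot estimate $\cost(x)$, because a single label may account for most of it. By flatness, it can estimate the difference between two costs.

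\begin{lemma}\label{lem:select}
For a set $Y\subseteq X$ of size at most $n^C$ and $\eps\in[n^{-2},1]$, there is a procedure \textsc{Select}$(Y,\eps)$ that with high probability returns $y\in Y$ with
\[
\cost(y)\le(1+\eps)\min_{y'\in Y}\cost(y')+2\zeta^2 .
\]
It uses $|Y|^2(K/\eps)^{O(1)}$ queries and operations in $O(L)$ rounds.
\end{lemma}

Lemmas~\ref{lem:cand} and~\ref{lem:select} are proved in Appendix~\ref{app:alg}.

\subsection{The main algorithm}
\paragraph{Overview of Algorithm~\ref{alg:main}.} Each iteration tries to halve an upper bound $\Delta_j$ on the current cost. The first failure yields a near-optimal vector. The algorithm does not know when this happens, so it continues and finally selects among all the iterates.

\begin{algorithm}[h]
\caption{\textsc{Match-by-Counting}$(\eps)$}\label{alg:main}
Set $\eps'\gets\eps/30$ and $\Delta_j\gets2^{1-j}n/\zeta$ for $j\ge0$, and pick any $x_0\in X$\;
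Let $J$ be the first index with $\Delta_J\le\zeta/4$\;
\For{$j=0,\dots,J-1$}{
Set $x_{j+1}\gets\textsc{Select}(\textsc{Candidates}(x_j,2\Delta_j,\eps'),\eps')$\;}
\Return \textsc{Select}$(\{x_0,\dots,x_J\},\eps')$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x^*$ be optimal, and note that $\cost(x_0)\le\Delta_0$. Suppose that $\cost(x_j)\le\Delta_j$ for some $j<J$. Then $\OPT\le\Delta_j$ and $\norm{q(x^*)-q(x_j)}_p\le2\Delta_j$. By Lemma~\ref{lem:cand}, some candidate has cost at most $\OPT+2\eps'\Delta_j$. By Lemma~\ref{lem:select},
\begin{equation}\label{eq:step}
\cost(x_{j+1})\le(1+\eps')(\OPT+2\eps'\Delta_j)+2\zeta^2\le\OPT+5\eps'\Delta_j .
\end{equation}
If $\cost(x_j)\le\Delta_j$ for all $j\le J$, then $\cost(x_J)\le\zeta/4$. Otherwise, let $j+1$ be the first index where this fails. Then $\cost(x_{j+1})>\Delta_j/2$, so~\eqref{eq:step} gives $\OPT\ge\Delta_j/4$, and hence $\cost(x_{j+1})\le(1+20\eps')\OPT$. In both cases the final selection has cost at most $(1+\eps)\OPT+\zeta$.

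There are $J=O(\log^2n)$ iterations of $O(L)$ rounds each. The numbers of queries and operations follow from the two lemmas.
\end{proof}

\subsection{Generalization}
Offline, we can drop the constraint on $x$, or drop the additive term for least squares. The proof is in Appendix~\ref{app:alg}.

\begin{corollary}\label{cor:gen}
In the setting of Theorem~\ref{thm:main}, each of the following can be computed in $n(\log n/(\sigma\eps))^{O(d)}$ time.
\begin{enumerate}
\item[(i)] A vector $\hat x\in\R^d$ with $\cost(\hat x)\le(1+\eps)\min_{x\in\R^d}\cost(x)+\sqrt\zeta\,\norm b_\infty$.
\item[(ii)] For $p=2$, a unit vector $\hat x$ with $\cost(\hat x)\le(1+\eps)\OPT$.
\end{enumerate}
\end{corollary}

\section{A Lower Bound for Streaming}\label{sec:lower}
Noise of scale $\sigma$ erases the frequencies above $T\approx1/\sigma$ from the distribution of the rows. The remaining frequencies still let an adversary allow or forbid about $T^{d-1}$ directions independently. Finding a direction that two parts of the stream both allow is then an instance of set disjointness.

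\begin{theorem}\label{thm:lower}
Fix $d\ge2$, $p\in[1,2]$ and $\Gamma\ge1$, and let $\sigma\in[0,1]$. Consider a randomized streaming algorithm that, for every choice of the $\bar a_i$ and of $b$, returns a unit vector of cost at most $\Gamma\cdot\OPT+1$, with probability at least $2/3$ over the noise and its own random bits. Then its number of passes times its memory in bits is at least
\[
\min\big\{\sigma^{-(d-1)},\ n^{1-2/(d+1)}\big\}\big/\log^{O(d)}n .
\]
\end{theorem}

The case $\sigma=0$ is that of worst-case input. The proof is in Appendix~\ref{app:lower}.

\section{Conclusion and Open Problems}\label{sec:conc}
For smoothed rows in constant dimension, polylogarithmically many counts suffice to approximate regression with unknown matching against adversarial labels. For worst-case rows, streaming requires polynomial memory. Our logarithmic factors are large, and we make no claim about practical performance. Open problems: (i) the least number of passes that allows polylogarithmic memory, (ii) the ranges $p<1$ and $p>2$, (iii) the exact exponent of $1/\sigma$, and (iv) noise whose density is not analytic.

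\appendix
\section{The Sorted Projection Map}\label{app:map}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The first claim is a Gaussian tail bound, and the second holds almost surely. Bernstein's inequality and a union bound give the third for all wedges whose normals lie in a $\zeta$-net of $\Omega$ and whose thresholds lie in $\zeta\mathbb Z\cap[-2L,2L]$.

Inside the ball $\norm a\le L/3$, an arbitrary wedge is sandwiched between two such wedges that have the same normals and whose thresholds differ by $O(L\zeta)$. The density of $a_i^Tx$ is at most $1/\sigma$, so the measures of these two wedges differ by $O(nL\zeta/\sigma)\le1$. The complement of the ball contains no rows and has measure at most $1$. The claim follows with a larger $C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $k_0=\min B$ and $t_0=q_{k_0}(z)$. If $m<L^2$, take $P\equiv t_0$ and use the Lipschitz bound on $q_k$. So assume $m\ge L^2$.

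\emph{Step 1: the expected count.} Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. Put
\[
u_i(x,t)=\frac{t-\bar a_i^Tx}{\sigma\sqrt{x^Tx}},\qquad F(x,t)=\sum_{i=1}^n\Phi(u_i(x,t)),\qquad f=\partial_tF(z,t_0)>0 .
\]
For real arguments, $F(x,t)=\mu\{a:a^Tx\le t\}$. These functions are holomorphic on the complex polydisc of radius $K^{-3}$ around $(z,t_0)$. There, $u_i$ and its first derivatives have modulus at most $CK$, so $u_i^2$ varies by at most $C/K$. Hence each term of
$\partial_tF=\sum_i\varphi(u_i)/(\sigma\sqrt{x^Tx})$
is $1+O(1/K)$ times its positive value at the center. On the polydisc we obtain
\begin{equation}\label{eq:der}
|\partial_tF-f|\le f/2,\qquad |\partial_{x_j}F|\le CK\sigma f=CLf .
\end{equation}
The slab $t_0<a^Tz\le t_0+h$ contains at least $m-d$ rows and has measure at most $3fh/2$. Since $m\ge L^2$, Lemma~\ref{lem:conc} gives $fh\ge m/4$. In particular, $f\ge m$.

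\emph{Step 2: its level sets.} Let $(x,s)$ lie in the polydisc $\mathcal D$ of radius $K^{-5}$ around $(z,0)$. By~\eqref{eq:der}, the map
\[
t\mapsto t+s-\big(F(x,t)-F(z,t_0)\big)/f
\]
is $\frac12$-Lipschitz on the disc $|t-t_0|\le K^{-3}$, and it moves $t_0$ by at most $CLK^{-5}\le K^{-3}/4$. So it has a unique fixed point $\tau(x,s)$ in this disc, and
\begin{equation}\label{eq:tau}
F(x,\tau(x,s))=F(z,t_0)+fs .
\end{equation}
As a uniform limit of the iterates, $\tau$ is holomorphic on $\mathcal D$ and real for real arguments. Let $\tau_L$ be its Taylor polynomial of total degree $L$. Since $|\tau-t_0|\le1$, Cauchy's estimates give two bounds on the polydisc of radius $K^{-5}/4$. The first and second derivatives of $\tau$ are $\lesssim1$. The function $\tau-\tau_L$ and its first derivatives are at most $K^{O(1)}2^{-L}\le n^{-2}$. Define
\[
\bar s_k=(k-k_0)/f\in[0,4h],\qquad P(x,k)=\tau_L(x,\bar s_k).
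\]

\emph{Step 3: proof of~\eqref{eq:pa}.} Let $s_k=(F(z,q_k(z))-F(z,t_0))/f\in[0,2h]$, so that $\tau(z,s_k)=q_k(z)$. The slab $t_0<a^Tz\le q_k(z)$ has measure $fs_k\le f$ and contains $k-k_0\pm d$ rows. Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:sk}
|s_k-\bar s_k|\lesssim f^{-1/2}\le m^{-1/2}.
\end{equation}
Together with Step 2, this proves~\eqref{eq:pa}.

\emph{Step 4: proof of~\eqref{eq:pb}.} We claim that
\begin{equation}\label{eq:track}
|q_k(x)-\tau(x,s_k)|\lesssim\omega_m(r).
\end{equation}
Both terms are within $K^{O(1)}r$ of $q_k(z)$, which settles the case $r\le1/m$.

Let $r>1/m$, so that $fr\ge1$. The halfspaces $H=\{a:a^Tx\le q_k(x)\}$ and $H_0=\{a:a^Tz\le q_k(z)\}$ each contain between $k$ and $k+d$ rows. Inside the ball $\norm a\le L$, the wedges $H\setminus H_0$ and $H_0\setminus H$ lie in the slab $|a^Tz-q_k(z)|\le2Lr$. By~\eqref{eq:der}, their measures are $\lesssim fr$. Applying Lemma~\ref{lem:conc} to both gives $|\mu(H)-\mu(H_0)|\lesssim\sqrt{fr}$. By~\eqref{eq:tau},
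\[
\mu(H)-\mu(H_0)=F(x,q_k(x))-F(x,\tau(x,s_k)).
\]
Both second arguments are within $K^{-3}$ of $t_0$, where $\partial_tF\ge f/2$. So they differ by $\lesssim\sqrt{r/f}\le\sqrt{r/m}$, which proves~\eqref{eq:track}.

Thus $q_k(x)-q_k(z)$ is within $K^{O(1)}\omega_m(r)$ of $\tau(x,s_k)-\tau(z,s_k)$. By~\eqref{eq:sk} and the bound on second derivatives, replacing $s_k$ by $\bar s_k$ changes this difference by $\lesssim r/\sqrt m\le\omega_m(r)$. Replacing $\tau$ by $\tau_L$ changes it by at most $r/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
By H\"older's inequality it suffices to treat $p=1$. Both $n\omega_n(\norm{x-x'})$ and $\norm{q(x)-q(x')}_1$ are $nL$-Lipschitz in each of $x,x'$. It therefore suffices to show that, for a fixed pair of distinct points in a maximal $\zeta^3$-separated subset of $\Omega$, with high probability
\begin{equation}\label{eq:goal}
n\omega_n(r)\lesssim\norm{q(x)-q(x')}_1=\int|G(t)|\,dt .
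\end{equation}
Here $r=\norm{x-x'}\le6$ and $G(t)=N(x,t)-N(x',t)$.

\emph{Step 1: rows that move in the same direction.} Let $v=(x'-x)/r$. After possibly exchanging $x$ and $x'$, at least half of the indices satisfy $\bar a_i^Tv\ge0$. For these, let $D_i$ be the ball of radius $\sigma$ around $z_i=\bar a_i+2\sigma v$. On $D_i$ the density of $a_i$ is $\Theta(\sigma^{-d})$, and
\begin{equation}\label{eq:move}
a^Tx'\ge a^Tx+\sigma r\qquad\text{for all }a\in D_i .
\end{equation}
Since $|z_i^Tx|\le9$, there are an interval $[t_0',t_0'+\sigma/16]$ and a set $I$ of $\Theta(\sigma n)$ such indices for which $z_i^Tx$ lies in the interval.

\emph{Step 2: thresholds.} Put $\eta=\sigma r/L$ and fix $\theta\in[0,2\eta)$. Consider the $\Theta(\sigma/\eta)$ thresholds $t_j=t_0'+\theta+2\eta j$ that lie in the interval. Say that row $i\in I$ has \emph{type $j$} if $a_i\in D_i$ and $a_i^Tx\in(t_j-\eta,t_j+\eta]$.

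This slab cuts $D_i$ within distance $\sigma/4$ of its center. So the row has type $j$ and lies on a prescribed side of $t_j$ with probability $\Theta(\eta/\sigma)$. Let $m_j$ be the number of rows of type $j$. By Chernoff bounds, with high probability
\begin{equation}\label{eq:types}
\sum_jm_j\ge c\sigma n,\qquad\max_jm_j\le\bar m:=C(n\eta+L).
\end{equation}

\emph{Step 3: anti-concentration.} Condition on types that satisfy~\eqref{eq:types}, and on all rows that have no type. The remaining rows are still independent. Reveal them in increasing order of type.

By~\eqref{eq:move}, a row of type larger than $j$ has both projections above $t_j$, so it contributes $0$ to $G(t_j)$. A row of type $j$ has $a_i^Tx'>t_j$, because $\eta<\sigma r$. It contributes the indicator of $a_i^Tx\le t_j$, whose mean lies in $[c,1-c]$.

Hence, given the rows of smaller types, $G(t_j)$ is a constant plus a sum of $m_j$ independent indicators of this kind. For $m_j\ge1$, its conditional moments satisfy $\mathbb EG(t_j)^2\ge cm_j$ and $\mathbb EG(t_j)^4\le C(\mathbb EG(t_j)^2)^2$. By the Paley--Zygmund inequality, the event $|G(t_j)|\ge c\sqrt{m_j}$ has conditional probability at least $c$. Let $\chi_j$ be its indicator.

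The $\chi_j$ dominate independent Bernoulli variables of mean $c$. A Chernoff bound with weights $m_j/\bar m\le1$ gives $\sum_jm_j\chi_j\ge c\sigma n$, except with probability $\exp(-c\sigma n/\bar m)$. This is at most $e^{-cL}$, since $\sigma/\eta\ge L/6$ and $\sigma n\ge L^2$. Thus, with high probability,
\[
\sum_j|G(t_j)|\ge c\,\bar m^{-1/2}\sum_jm_j\chi_j\ge c\sigma n/\sqrt{\bar m}.
\]

\emph{Step 4: integration.} By Fubini's theorem and Markov's inequality, with high probability the last bound holds for at least half of the shifts $\theta$. Integrating over $\theta$ gives
\[
\int|G(t)|\,dt\ge\frac{c\eta\sigma n}{\sqrt{\bar m}}\gtrsim\frac{nr}{\sqrt{nr+1}}\ge\frac{n\omega_n(r)}{\sqrt2},
\]
which is~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
Let $\delta=q(x)-q(x')$, $r=\norm{x-x'}$ and $m=|B|$. On $B$, the sequence $\delta_k$ is within $K^{O(1)}\omega_m(r)$ of a polynomial in $k$ of degree at most $L$. For $r\le h$ this is~\eqref{eq:pb}. For $r>h$ it follows from~\eqref{eq:pa} at $x$ and at $x'$, since $\omega_m(r)\ge h/\sqrt m$. By Observation~\ref{obs:poly} and~\eqref{eq:E},
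\[
m^{1/p}\max_{k\in B}|\delta_k|\lesssim\norm\delta_p+m^{1/p}\omega_m(r)\le\norm\delta_p+E(r).
\]
Now apply Lemma~\ref{lem:sep}.
\end{proof}

\section{Regression with Unknown Matching}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:cand}]
By~\eqref{eq:E}, $\rho/r\le\max\{16L/h,(2\Lambda/\gamma)^2\}$, so there are $(K/\eps)^{O(d)}$ cubes. Each cube requires $K^{O(d)}$ values of $q$, and gives $(K/\eps)^{O(1)}$ polynomials of degree at most $dL$. We apply~\cite{BPR} to these together with the polynomials that define $U$ and $X$. All the binary searches run in parallel. This proves the resource bounds.

Let $x\in X$ satisfy $\norm{q(x)-q(x_0)}_p\le\Delta$. By Lemma~\ref{lem:sep}, $\norm{x-x_0}\le\rho$, so $x$ lies in a processed cube $U\subseteq\Omega$. Let $y\in U\cap X$ be the chosen point that has the same sign vector as $x$. Fix $B\in\mathcal B$ and let $m=|B|$. This interval is short for $x_0$ and for every point of $U$. The exponents hidden below do not depend on $C_0$.

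Let $k\in S_B$. By~\eqref{eq:pb} at the center $z$, the function $q_k$ is within $\Lambda\omega_m(r)$ of a polynomial of degree at most $L$ on $U$. The bound on interpolation and~\eqref{eq:E} give
\begin{equation}\label{eq:interp}
m^{1/p}\max_U|\tilde q_k-q_k|\lesssim E(r)\le\gamma\Delta .
\end{equation}
By Corollary~\ref{cor:flat}, $m^{1/p}|q_k(x)-q_k(x_0)|\le2\Lambda\Delta$. Hence $m^{1/p}|\tilde q_k(x)-q_k(x_0)|\le3\Lambda\Delta$, which is inside the range of the levels $j\gamma\Delta$. Since $x$ and $y$ have the same signs, $m^{1/p}|\tilde q_k(x)-\tilde q_k(y)|\le\gamma\Delta$. With~\eqref{eq:interp} we obtain
\begin{equation}\label{eq:close}
m^{1/p}|q_k(x)-q_k(y)|\lesssim\gamma\Delta .
\end{equation}

By~\eqref{eq:pb} again, for all $k\in B$ the difference $q_k(x)-q_k(y)$ is within $2\Lambda\omega_m(r)$ of $P(x,k)-P(y,k)$, which is a polynomial in $k$. So Observation~\ref{obs:poly} extends~\eqref{eq:close} from $S_B$ to $B$. Summing over the at most $2K^8$ intervals of $\mathcal B$ gives $\norm{q(x)-q(y)}_p\lesssim\gamma\Delta$. This is at most $\eps\Delta$ when $C_0$ is large enough.
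\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
We first compare two points $x,x'\in Y$. Let $\mathcal B$ be the common refinement of their blocks. Sample a rank $k\in B\in\mathcal B$ with probability $w_k=1/(|\mathcal B||B|)$. Put
\begin{gather*}
e=q(x)-b,\qquad e'=q(x')-b,\qquad\delta=e-e',\qquad u_k=|e_k|+|e_k'|,\\
Z_k=|e_k|^p-|e_k'|^p,\qquad S=\cost(x)+\cost(x')+\zeta^2 .
\end{gather*}
The variable $Z_k/w_k$ has mean $\cost(x)^p-\cost(x')^p$. Since $|\delta_k|\le u_k$ and $p\le2$,
\[
Z_k^2\le4\delta_k^2u_k^{2p-2}\le4|\delta_k|^pu_k^p .
\]
Corollary~\ref{cor:flat} gives $|\delta_k|^p/w_k\lesssim S^p$. The second moment is therefore
\[
\sum_kZ_k^2/w_k\lesssim S^p\sum_ku_k^p\le S^{2p}.
\]
So the median of $L$ averages, each of $K^{O(1)}/\eps^2$ samples, is within $\eps S^p/60$ of the mean with high probability. Declare $x$ the winner if this estimate is negative, and $x'$ otherwise.

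Write $\bar c=\max\{\cost,\zeta^2\}$, and suppose that $x$ wins although $\bar c(x)>\bar c(x')$. Then $S\le3\,\cost(x)$, so $(1-9\eps/60)\cost(x)^p\le\cost(x')^p$. In all cases, then, $\bar c$ of the winner is at most $1+\eps/3$ times $\bar c$ of the loser.

Compare all pairs in parallel and return a point with the most wins. In a tournament, such a point beats every other point either directly or through one intermediate point. The lemma follows since $(1+\eps/3)^2\le1+\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
(i) The case $b=0$ is trivial, so scale to $\norm b_\infty=1$. We have $q(\lambda x)=\lambda q(x)$ for $\lambda\ge0$. Lemma~\ref{lem:sep} for a unit vector $x$ and $x'=2x$ gives $\norm{Ax}_p\gtrsim1$. An unconstrained optimum $x^*$ has $\norm{Ax^*}_p\le2\norm b_p$, so $\norm{x^*}\le n^C$.

For each power of two $\lambda\in[\zeta,n^C]$, run Algorithm~\ref{alg:main} on the shell $1\le\norm x\le2$ with labels $b/\lambda$, and multiply the result by $\lambda$. Evaluate these vectors and $0$ by sorting, and return the best. The shell that contains $x^*$ gives additive error at most $n^C\zeta$. If there is none, then $\norm{x^*}\le2\zeta$, and $0$ gives additive error at most $2nL\zeta$.

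(ii) Run Algorithm~\ref{alg:main} with $\eps/4$. If $\cost(\hat x)\ge4n\zeta$, the additive term is at most $\eps\,\cost(\hat x)/4$ and we are done. Otherwise, Lemma~\ref{lem:sep} gives $\norm{\hat x-x^*}\le\sqrt\zeta$ for an optimum $x^*$.

Call two rows \emph{close at $x$} if $|(a_i-a_j)^Tx|\le L\sqrt\zeta$. For a fixed unit vector and $2d$ disjoint pairs, the probability that all the pairs are within twice this distance is at most $(CK\sqrt\zeta)^{2d}$. Take a union bound over the pairs and over a $\sqrt\zeta$-net. Except with probability $n^C\zeta^{d/2}$, no unit vector has $2d$ disjoint close pairs.

In sorted order, the rows with a close partner form runs of length at least two, and a run of length $\ell$ contains at least $\ell/3$ disjoint close pairs. So fewer than $6d$ rows have a close partner at $\hat x$. Every other row has the same rank at $x^*$ as at $\hat x$. Try the at most $(6d)!$ remaining matchings. For each one, minimizing a quadratic function over $\sphere$ is an algebraic problem of constant size, and we solve it exactly.
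\end{proof}

\section{A Lower Bound for Streaming}\label{app:lower}
We use two published results. Deciding with bounded error whether two subsets of $\{1,\dots,M\}$ intersect requires $\Omega(M)$ bits of communication~\cite{KS}. The expected squared $2$-Wasserstein distance between the standard Gaussian on $\R$ and the empirical measure of $n$ samples from it is $O(\log\log n/n)$~\cite{BL}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T=\min\{1/(\sigma L),(n/L^4)^{1/(d+1)}\}$. We may assume $T\ge L^{d+1}$, since the claim is trivial otherwise. For unit vectors, put $\dist(x,y)=\min\norm{x\pm y}$.

\emph{Step 1: frequencies.} Let $y_1,\dots,y_J$ be a maximal $1/T$-separated set for $\dist$, so that $J=\Theta(T^{d-1})$. Each $y_j$ has $O(L^{d-1})$ others within distance $L/T$. Greedily choose radii $t_j\in\{T,T+L,\dots\}\cap[T,2T]$ that differ for all such pairs. With $\xi_j=t_jy_j$, the vectors $\pm\xi_j$ are then pairwise at least $L$ apart. Also fix $M=\Omega((T/L)^{d-1})$ unit vectors $x_1,\dots,x_M$ with pairwise $\dist$ larger than $4L/T$.

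\emph{Step 2: the instance.} Alice and Bob hold sets $S_A,S_B\subseteq\{1,\dots,M\}$. Each player discards the indices $j$ with $\dist(y_j,x_i)\le L/T$ for some $i$ in their own set. Summing over the indices that they keep, they form
\[
\psi_A(z)=\sum_j\pm\cos(\xi_j^Tz),\qquad\psi_B(z)=\sum_j\pm\sin(\xi_j^Tz).
\]
Let $\alpha=1/\sqrt{LJ}$. Each player chooses the signs so that $|\alpha\psi|\le1$ on the ball $\norm z\le L$. Random signs work, by Hoeffding's inequality and a net of polynomial size.

Each player generates half of the rows independently. A row has $\bar a=z/L$, where $z$ has density proportional to $\varphi_d(z)(1+\alpha\psi(z))$ on this ball, and $\varphi_d$ is the standard Gaussian density on $\R^d$. After smoothing, $La=z+\sigma Lg$. The labels are independent, with $Lb_i\sim\mathcal N(0,1+\sigma^2L^2)$. Extending the formula $\varphi_d(1+\alpha\psi)$ to all of $\R^d$ changes expectations of bounded functions by $O(e^{-cL^2})$, so we compute with this signed density.

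\emph{Step 3: a common element gives a small cost.} Let $i\in S_A\cap S_B$. Every kept $\xi_j$ has distance at least $L/2$ from the line spanned by $x_i$. Integrating over the directions orthogonal to $x_i$ therefore multiplies its term by at most $e^{-L^2/8}$.

So $Ax_i$ is within $o(1)$ in total variation of an independent sample from the distribution of the labels. By~\cite{BL} and Markov's inequality, with probability $1-o(1)$ we have $\norm{q(x_i)-b}_2\le1$. Then
\begin{equation}\label{eq:yes}
\OPT\le n^{1/p-1/2}.
\end{equation}

\emph{Step 4: other directions have a large cost.} Let $x$ be a unit vector with $\dist(x,x_i)>2L/T$ for all $i\in S_A$. Choose $j$ with $\dist(x,y_j)\le1/T$. Alice has kept $j$. The vector $\beta=t_jx$ is within distance $2$ of one of $\pm\xi_j$, and is at least $L-2$ away from $0$ and from all the other frequencies. We have
\[
\int\varphi_d(z)\cos(\beta^Tz)\cos(\xi^Tz)\,dz=\tfrac12\big(e^{-\norm{\beta-\xi}^2/2}+e^{-\norm{\beta+\xi}^2/2}\big).
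\]
Smoothing multiplies the expectation of $\cos(\beta^Tz)$ by $e^{-(t_j\sigma L)^2/2}\ge e^{-2}$. So the test function $\chi(u)=\cos(t_jLu)$ satisfies $|\mathbb E\chi(a^Tx)|\ge c\alpha$ for a row of Alice. Its expectation is $O(e^{-cL^2})$ for a label, and also for a row of Bob, because $\psi_B$ is odd.

By Hoeffding's inequality and a net, with probability $1-o(1)$ the averages of $\chi$ over $Ax$ and over $b$ are within $\sqrt{L/n}$ of their expectations, simultaneously for all $x$ and $j$. The choice of $T$ gives $\alpha\ge cTL^{3/2}/\sqrt n$, so the two averages differ by at least $c\alpha$. Since $\chi$ is $2TL$-Lipschitz,
\begin{equation}\label{eq:no}
\cost(x)\ge n^{1/p-1}\norm{q(x)-b}_1\ge n^{1/p}\frac{c\alpha}{TL}\ge c\sqrt L\,n^{1/p-1/2}.
\end{equation}
The same holds if $\dist(x,x_i)>2L/T$ for all $i\in S_B$. In that case we use $\chi(u)=\sin(t_jLu)$ and the fact that $\psi_A$ is even.

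\emph{Step 5: the protocol.} The players simulate the algorithm by exchanging its memory twice per pass. They find the index $i$, if there is one, for which $x_i$ is within $2L/T$ of the output, and check with $O(\log M)$ more bits that both sets contain it. If the sets are disjoint, they always reject. Otherwise, by~\eqref{eq:yes} and~\eqref{eq:no}, they accept with probability at least $2/3-o(1)$. By~\cite{KS}, the number of passes times the memory is $\Omega(M)=\Omega((T/L)^{d-1})$.
\end{proof}

\end{document}
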